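# The quantum Fisher kernel of a deep alternating layered ansatz is a Coulomb kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum Fisher kernel of Suzuki, Kawaguchi and Yamamoto was designed to keep the similarity between data from vanishing as the number of qubits grows. Their analysis averages independently over the circuits of the two inputs, and so leaves open which similarity the kernel measures. We determine it for data re-uploading alternating layered ansatzes whose Haar-random blocks are shared by all inputs. For a single typical circuit of depth $L$ and inputs at a small distance $r$, the kernel per qubit is asymptotic to $\sqrt\pi\,\mathrm{erf}(bLr)/(2br)$, with an explicit constant $b$. This is the Coulomb potential of a Gaussian charge. The law holds at all large polynomial depths, even when the light cones cover the whole system. The main step shows that the operator Loschmidt echo of a depth-$d$ random circuit under coherent rotations has variance $O(\log d/d)$, uniformly in the rotation strength. On $D$-dimensional lattices the singularity becomes $r^{-2/(D+1)}$, and we obtain the Fourier spectrum up to constants.

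## Introduction

A quantum kernel (QK) is useful only if its values can be resolved with a reasonable number of measurements. The fidelity-based QK often fails this test, because its off-diagonal values are exponentially small in the number of qubits $n$ [1, 2]. Suzuki, Kawaguchi and Yamamoto [1] proposed to use instead the quantum Fisher kernel built from the anti-symmetric logarithmic derivative (ALDQFK). In the form they study, it reads

$$k^A_{QF}(x,x')=\frac12\sum_i\mathrm{Tr}\big[\rho_0\{\tilde B_{x,\theta_i},\tilde B_{x',\theta_i}\}\big],$$

where $\tilde B_{x,\theta_i}$ is the generator of the $i$-th parameter, conjugated by the gates preceding it. For the alternating layered ansatz (ALA), they showed that each term has expectation zero and a variance bounded below independently of $n$.

That calculation treats the circuits for $x$ and $x'$ as independent, so its answer does not depend on the data. In a learning task, the two circuits share every gate except the encoding gates. We therefore ask: **what function of the two inputs is the ALDQFK?**

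We show that it is inversely proportional to their distance. A parameter in layer $d$ contributes a Gaussian of width proportional to $1/d$, and the sum over layers produces a Coulomb kernel. We prove this for an individual circuit, which requires control of the fluctuations of every deep term.

As noted in Ref. [1], the terms of the ALDQFK resemble Loschmidt echoes, and the closest earlier work concerns these. Schuster and Yao [4] predicted Gaussian decay of the echo in noisy one-dimensional circuits, using a phenomenological equation supported by numerics. They conjectured that their picture extends to coherent perturbations. Our expectation formula reproduces their constant. Yoshimura and Sá [5] derived Gaussian decay for the noise-averaged echo of a Floquet model, in the limit of infinite local dimension. Our result holds for qubits and for one realization of both the circuit and the perturbation.

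Fluctuations have been studied for two related quantities. Wang and Liu [6] solved the tangent kernel of a single-qubit re-uploading circuit with shared parameters. Its mean has a Gaussian profile, and it does not self-average. Mele *et al.* [7] proved lower bounds on the variance of out-of-time-order correlators. We need upper bounds on a variance that involves fourth Haar moments, and we obtain them from second moments and unitarity alone.

## Results

### Quantum Fisher kernel with shared blocks

Fix an even block size $m$ and an input dimension $s$. Inputs lie in $[-\pi,\pi)^s$, and we measure their distance by

$$r=\Big(\sum_{a=1}^s|e^{ix_a}-e^{ix'_a}|^2\Big)^{1/2}.$$

For nearby inputs this is asymptotically the Euclidean distance.

Place $n\ge2m$ qubits on a ring, with $n$ a multiple of $m$, and divide them into cells of $m/2$ qubits. We use data re-uploading [3]. The first $d$ layers of the circuit are

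$$U_d(x)=\big(R_dV_dG_d(x)\big)\cdots\big(R_1V_1G_1(x)\big)V_0 ,$$

with the following components.

- $V_0$ is a product of Haar-random single-qubit gates.
- $V_t$ is a layer of Haar-random $m$-qubit blocks on adjacent cells. The pairing alternates with $t$.
- $G_t(x)=\bigotimes_j\exp(-ix_{a(t,j)}Z_j/2)$, where each label $a(t,j)$ is uniform in $\{1,\dots,s\}$.
- $R_t=\bigotimes_j\exp(-i\theta_{t,j}Z_j/2)$ contains the parameters, which take arbitrary fixed values.

All random choices are independent and are made once, for all inputs. The initial state is $|0\rangle=|0\cdots0\rangle$. With $\tilde B_x=U_d(x)^\dagger Z_jU_d(x)$, the ALDQFK per qubit at depth $L$ is

$$K(x,x')=\frac1n\sum_{d=1}^L\sum_{j=1}^nk_{d,j},\qquad k_{d,j}=\mathrm{Re}\langle0|\tilde B_x\tilde B_{x'}|0\rangle .$$

Thus $K(x,x)=L$, and $K/L$ is the normalized kernel of Ref. [1].

Throughout, $c$ and $C$ are positive constants that depend only on $m$, $s$ and the lattice dimension. The same applies to the constants implicit in $O(\cdot)$ and $\asymp$.

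### Motivating examples

Two simple cases show what changes when the blocks are shared (SI Sec. II).

**Proposition 1.** *Let $r>0$.*

*(1) For the ALA of any depth, the fidelity-based QK satisfies $\mathbb E[k_Q]\le e^{-nr^2/(12s)}$.*

*(2) If every $V_t$ is replaced by a product of Haar-random single-qubit gates, then $\mathbb E[K]\to3s/r^2-1$ as $L\to\infty$.*

Sharing the blocks therefore does not rescue the fidelity-based QK. The ALDQFK, however, acquires a nonzero expectation with a power-law singularity. We will see that entangling gates change the exponent.

### Main results

We use the standard Pauli chain of operator spreading [8, 9]. Start from $P_0=Z_j$ and pass backwards through the layers. On each block where the current string is not the identity, replace it by a uniformly random non-identity string. Let $|P_t|$ be the weight after $t$ layers. For the chain on the infinite line, define

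$$A_d=\sum_{t=1}^d|P_t|,\qquad \phi_d=\mathbb E\Big[\Big(1-\frac{r^2}{3s}\Big)^{A_d}\Big],\qquad \Phi_L(r)=\sum_{d=1}^L\phi_d. \tag{1}$$

Also set

$$v=\frac{2^m-1}{2^m+1},\qquad b=\sqrt{\frac{mv}{8s}}.$$

Our first theorem describes a single term (SI Sec. III).

**Theorem 1.** *(1) If $d\le n/m$, then*

$$\mathbb E[k_{d,j}]=\phi_d=e^{-(bdr)^2}+O(1/d),$$

$$\mathrm{Var}[k_{d,j}]\le C\min\Big\{dr^2,\ \frac{\log 2d}{d},\ e^{-cdr^2}\Big\}.$$

*(2) If $d>n/m$, then $\mathbb E[k_{d,j}^2]\le Ce^{-cnr^2}$.*

Hence, for $1\ll d\le n/m$, a term of a typical circuit is close to a Gaussian of the distance. Summing the terms gives the kernel (SI Sec. IV).

**Theorem 2.** *Let $r>0$.*

*(1) Uniformly in $r$ and in $1\le L\le\infty$,*

$$\Phi_L(r)=\frac{\sqrt\pi}{2b}\,\frac{\mathrm{erf}(bLr)}{r}+O(1).$$

*(2) For every $n$ and every finite $L$,*

$$\big(\mathbb E|K-\Phi_L(r)|^2\big)^{1/2}\le C\sqrt{\frac{\log n}{n}}\,\min\Big\{L,\frac{\log n}{r^2}\Big\}+C\Big(L-\frac nm\Big)_+e^{-cnr^2}.$$

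Two consequences follow. First, fix $x\ne x'$ and let $n,L\to\infty$ with $\log L=o(n)$. Then $K$ converges in mean square to

$$\Phi_\infty(r)=\sqrt{\frac{2\pi s}{mv}}\;\frac1r+O(1).$$

For two-qubit blocks and scalar inputs, the coefficient is $\sqrt{5\pi/3}$.

Second, let $n,L\to\infty$ with $L$ at most polynomial in $n$, and let $r\to0$ with $r\ge n^{-1/2}\log^2n$. Then the ratio of $K$ to $\sqrt\pi\,\mathrm{erf}(bLr)/(2br)$ tends to one in mean square. In this entire range, $\mathbb E[k_Q]$ is smaller than every power of $1/n$.

These results support the conclusion of Ref. [1] that the ALDQFK avoids vanishing similarity, but the mechanism differs. With shared blocks, the fluctuations disappear and the expectation carries the information about the data.

### Dependence on the lattice dimension

Now place the cells on a $D$-dimensional torus of even side length. Successive layers pair the cells along directions $1,\dots,D$ with even offset, then along the same directions with odd offset, and repeat. Define $\Phi_L^{(D)}$ by Eq. (1) with the chain on $\mathbb Z^D$, and put $\nu=2/(D+1)$. The following is proved in SI Sec. V.

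**Theorem 3.** *For fixed $L$, the kernel $K$ converges in mean square to $\Phi^{(D)}_L(r)$ as the side length grows. For $0<r^2\le3s/2$ and all $L$,*

$$\Phi_L^{(D)}(r)\asymp\min\{L,\ r^{-\nu}\}.$$

The connectivity of the device thus determines the similarity measure. A line gives $r^{-1}$ and a planar array gives $r^{-2/3}$. The exponent in Proposition 1(2) corresponds to $D=0$.

### Expressivity of the two kernels

Ref. [1] compared Fourier coefficients numerically for up to three qubits. We can determine them for wide circuits (SI Sec. VI). Write

$$\Phi_L^{(D)}=\sum_{\omega\in\mathbb Z^s}\mu_L(\omega)e^{i\omega\cdot(x-x')},\qquad [\omega]=1+|\omega|.$$

**Theorem 4.** *There is a constant $C$ such that, whenever $L\ge C[\omega]^\nu$,*

$$\mu_L(\omega)\asymp\begin{cases}\log(L/[\omega]),&D=s=1,\\ [\omega]^{\nu-s},&\text{otherwise.}\end{cases}$$

On the ring with $L\le n/m$, Theorem 2 and Parseval's identity show that the coefficients of an individual circuit differ from these by $O(L^2\log n/n)$ in total mean square. In contrast, every Fourier coefficient of $k_Q\ge0$ is bounded by the average of $k_Q$ over inputs. By Proposition 1, this average has expectation $O(n^{-s/2})$. So, although the two spectra are comparable for a few qubits, they separate as $n$ grows.

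## Conclusion

With shared random blocks, the ALDQFK of a deep ALA is a Coulomb kernel at short distances, and the depth sets the scale $1/L$ at which the singularity is rounded off. No rescaling of the data is needed, because the layers supply Gaussians of all widths between $1/L$ and $1$.

The limit $\Phi_L$ can be estimated classically by sampling the Pauli chain. A quantum advantage would therefore have to come from structured or trained blocks, from growing input dimension, or from accuracy beyond that of Theorem 2. We do not claim that our variance bounds are sharp. For $D\ge2$, the exact coefficient and the joint limit of width and depth remain open.

---

# Supplementary Information

## I. Preliminaries

We write $\tau=2^{-n}\mathrm{Tr}$, $\|O\|_2^2=\tau(O^\dagger O)$ and $O_P=\tau(PO)$ for a Pauli string $P$. The case $r=0$ is trivial, so assume $r>0$. Set

$$\epsilon=\frac{r^2}{3s}\in(0,4/3],\qquad\lambda=1-\epsilon,\qquad\chi=\frac{3mv}8 .$$

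Then $\chi\epsilon=b^2r^2$ and $|\lambda|\le1-\epsilon/2$.

### A. Reduction to an echo

**Lemma 1.** *For fixed $d$, the pair $(U_d(x),U_d(x'))$ has the same law as*

$$U=V_d\cdots V_1V_0,\qquad U'=V_dE_d\cdots V_1E_1V_0 .$$

*Here $E_t=\bigotimes_ie_{t,i}$, with $e_{t,i}=\exp(-i\delta_{t,i}\,\mathbf n_{t,i}\cdot\boldsymbol\sigma/2)$ and $\delta_{t,i}=(x'-x)_{a(t,i)}$. The axes $\mathbf n_{t,i}$ are uniform on the sphere, and all axes, labels and blocks are independent.*

*Proof.* Given the labels, $R_tV_tG_t(x)$ has the law of $V_t$. This gives the statement with all axes along $z$. Now take independent products $u_1,\dots,u_d$ of Haar-random single-qubit gates, and put $u_0=u_{d+1}=\mathbb I$. Replacing each $V_t$ by $u_{t+1}^\dagger V_tu_t$ preserves the law. It leaves $U$ unchanged and turns $E_t$ into $u_tE_tu_t^\dagger$. ∎

From now on let

$$B=U^\dagger Z_jU,\qquad B'=U'^\dagger Z_jU',\qquad g=\langle0|BB'|0\rangle,$$

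so that $k_{d,j}$ has the law of $\mathrm{Re}\,g$. Both operators are supported in a fixed light cone of $w=\min\{md,n\}$ qubits.

Averaged over its axis, conjugation by $e_{t,i}$ multiplies $X$, $Y$ and $Z$ by $\lambda_{t,i}=(1+2\cos\delta_{t,i})/3$. We have $\mathbb E\lambda_{t,i}=\lambda$, $\lambda_{t,i}\ge-1/3$ and $0\le1-\lambda_{t,i}\le r^2/3$. Hence $\lambda_2=\mathbb E\lambda_{t,i}^2$ satisfies

$$1-\lambda_2\ge\tfrac23\epsilon,\qquad0\le\lambda_2-\lambda^2\le C\epsilon^2. \tag{S1}$$

For a function $F$ of the axes, let $F=\sum_SF^{=S}$ be its orthogonal Efron–Stein decomposition [11], with all other variables held fixed. Here $S$ ranges over sets of locations $(t,i)$. If $F''$ is obtained by keeping each axis with probability $z$ and resampling it otherwise, then

$$\mathbb E\langle F,F''\rangle=\sum_Sz^{|S|}\,\mathbb E\|F^{=S}\|^2. \tag{S2}$$

### B. Haar integrals and the Pauli chain

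For a Haar-random block $W$ and Pauli strings $P\neq Q$ on it, $\mathbb E[W^\dagger PW\otimes W^\dagger QW]=0$. For $P=Q\ne\mathbb I$, this expectation is the average of $P'\otimes P'$ over non-identity strings $P'$. Consequently, for $\psi=V_t\cdots V_0|0\rangle$ and any fixed operator $O$,

$$\mathbb E|\langle\psi|O|\psi\rangle|^2=\sum_P|O_P|^2\;\mathbb E\big[3^{-|P_t|}\,\big|\,P_0=P\big]. \tag{S3}$$

**Lemma 2.** *Build $B'$ and $B''$ from the same layers $V_t$ and from single-qubit gates $e'_{t,i}$ and $e''_{t,i}$. Assume that the pairs $(e'_{t,i},e''_{t,i})$ are independent of each other and of the layers, and that*

$$q_t=\frac13\sum_{\sigma=X,Y,Z}\mathbb E\,\tau\big(e_{t,i}'^\dagger\sigma e'_{t,i}\;e_{t,i}''^\dagger\sigma e''_{t,i}\big)$$

*does not depend on $i$. Then $\mathbb E\,\tau(B'B'')=\mathbb E\prod_{t=1}^dq_{d+1-t}^{|P_t|}$.*

*Proof.* Let $O'$ and $O''$ be the partially evolved operators. Give each set $T$ of qubits the mass $\sum_{\mathrm{supp}P=T}\mathbb E[O'_PO''_P]$. A layer of blocks moves these masses by one step of the chain. It also makes $\mathbb E[O'\otimes O'']$ a combination of terms $P\otimes P$ whose coefficients depend only on the support of $P$. The next single-qubit layer preserves supports, so it multiplies the mass of $T$ by $q_t^{|T|}$. The final total mass is $\mathbb E\,\tau(B'B'')$. ∎

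For $e'=\mathbb I$ and $e''=e$, we have $q_t=\lambda$. For the resampling in Eq. (S2), we have $q_t=q(z)$, where

$$0\le q(z)=z+(1-z)\lambda_2\le1-\tfrac23(1-z)\epsilon. \tag{S4}$$

The next lemma uses the known biased domain-wall description of random circuits [8–10].

**Lemma 3.** *The chain on the ring has the following properties.*

*(a) For $d\le n/m$, we have $\mathbb EA_d=\chi d^2+O(d)$ and $\mathbb E(A_d-\chi d^2)^4\le Cd^6$. In particular, $\Pr[A_d<\chi d^2/2]\le Cd^{-2}$.*

*(b) For every initial string $P_0\ne\mathbb I$, every $t\ge0$ and every $y\in[0,1]$, we have $\mathbb E(1-y)^{|P_t|}\le Ce^{-cy\min\{t,n\}}$.*

*Proof.* For a set $\eta$ of cells, let $\mathrm{Unif}(\eta)$ be the uniform law on all strings supported in $\eta$, including the identity. One step of the chain maps it to a mixture of laws $\mathrm{Unif}(\eta')$. To obtain $\eta'$, take each block with exactly one cell in $\eta$, fill it with probability $p=2^m/(2^m+1)$, and empty it otherwise. This is correct because $p(1-4^{-m})=1-2^{-m}$, which is the probability that the input to such a block is not the identity.

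Let $\eta_1$ be the first block met by $Z_j$, evolve it by this rule, and draw $Q_t$ from $\mathrm{Unif}(\eta_t)$. Then $P_t$ has the law of $Q_t$ conditioned on $Q_t\ne\mathbb I$, an event of probability $1-4^{-m}$. Given $\eta_t$, the weight $|Q_t|$ is binomial with $m|\eta_t|/2$ trials and success probability $3/4$. In particular,

$$\mathbb E|P_t|=\frac{3m}{8}\,\frac{\mathbb E|\eta_t|}{1-4^{-m}}. \tag{S5}$$

On the ring, $\eta_t$ is an arc. Until it becomes empty or full, its length is $J_t=2+\sum_{k=1}^{2t-2}\zeta_k$, where the $\zeta_k$ are independent signs of mean $2p-1=v$. It cannot be full before time $n/m$.

(a) The walk $J$ ever reaches zero with probability $((1-p)/p)^2=4^{-m}$. By Hoeffding's inequality, it first does so after time $t$ with probability $O(e^{-ct})$. For $t<n/m$, therefore,

$$\mathbb E|\eta_{t+1}|-\mathbb E|\eta_t|=2v(1-4^{-m})+O(e^{-ct}).$$

By Eq. (S5), $\mathbb E|P_t|=2\chi t+O(1)$. Moreover, $Q_t\ne\mathbb I$ implies $|\eta_t|=J_t$. The fourth central moments of the binomial and of $J_t$ are $O(t^2)$, so $\mathbb E(|P_t|-2\chi t)^4\le Ct^2$. Summing over $t$ with Minkowski's inequality proves the moment bounds. Markov's inequality gives the last claim.

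(b) Two chains that use the same replacement strings preserve inclusion of supports. It thus suffices to start from one qubit. If $\eta_t$ is nonempty and $J_t\ge vt$, then $|\eta_t|\ge\min\{vt,2n/m\}$. Hence

$$(1-4^{-m})\,\mathbb E(1-y)^{|P_t|}\le e^{-\frac34y\min\{vt,\,2n/m\}}+\Pr[J_t<vt].$$

The last probability is $O(e^{-ct})$. ∎

For $d\le n/m$ the chains on the ring and on the line coincide. Part (a) therefore holds on the line for every $d$.

### C. An inequality for rotations about random axes

The next lemma says that an echo of unitary operators has little weight on large sets $S$. The weighted norm and the tensorization in its proof are modeled on Beigi's quantum maximal correlation [12].

**Lemma 4.** *Let $M$ and $Y$ be fixed unitaries. Let $E=\bigotimes_ie_i$ be one of the layers in Lemma 1, with its angles fixed. Put $F=\tau(ME^\dagger YE)$ and $\gamma=\min\{1,r\}/\sqrt3$. Then*

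$$\sum_S\gamma^{-|S|}\,\mathbb E|F^{=S}|^2\le1 .$$

*Proof.* Regard operators as vectors, with inner product $\tau(O^\dagger O')$. Then $F=\langle E,\mathcal TE\rangle$, where the map $\mathcal T:O\mapsto YOM$ has operator norm one.

At one qubit, put $\alpha=|\cos(\delta_i/2)|$ and $\beta=|\sin(\delta_i/2)|$. In the Pauli basis, with suitable phases, $e_i=(\alpha,\beta\mathbf n_i)$. Factor this vector as $e_i=\Lambda_if_i$, where

$$\Lambda_i=\mathrm{diag}\big(\sqrt\alpha,\;3^{-1/4}\sqrt\beta\,\mathbb I_3\big),\qquad f_i=\big(\sqrt\alpha,\;3^{1/4}\sqrt\beta\,\mathbf n_i\big).$$

Let $\Lambda=\bigotimes_i\Lambda_i$. Since $\mathrm{Tr}\Lambda_i^4=1$, Hölder's inequality for Schatten norms gives $\|\Lambda\mathcal T\Lambda\|_{\rm HS}\le1$.

Let $\mathcal J_i$ map a $4\times4$ matrix $H$, with the Hilbert–Schmidt norm, to the function $\langle f_i,Hf_i\rangle$ in $L^2$ of the sphere. With $\mathcal J=\bigotimes_i\mathcal J_i$, we have $F=\mathcal J(\Lambda\mathcal T\Lambda)$. The operator $\mathcal J_i\mathcal J_i^*$ has integral kernel

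$$(\alpha+\sqrt3\beta\,\mathbf n\cdot\mathbf n')^2=1+2\sqrt3\alpha\beta\,\mathsf P_1(\mathbf n\cdot\mathbf n')+2\beta^2\,\mathsf P_2(\mathbf n\cdot\mathbf n'),$$

where $\mathsf P_l$ is the Legendre polynomial. For the uniform probability measure, $(2l+1)\mathsf P_l$ is the kernel of the projection onto spherical harmonics of degree $l$. So the eigenvalue on constants is $1$, and the other eigenvalues are $2\alpha\beta/\sqrt3$, $2\beta^2/5$ and $0$. These are at most $\gamma$, because $2\alpha\beta\le1$ and $\beta\le\min\{1,r/2\}$.

Taking tensor products gives $\mathcal J\mathcal J^*\preceq\mathcal G$, where $\mathcal G$ multiplies the component $S$ by $\gamma^{|S|}$. Thus $\|\mathcal G^{-1/2}\mathcal J\|\le1$, and $\|\mathcal G^{-1/2}F\|\le1$. ∎

## II. Proof of Proposition 1

**Case (1).** Apply the argument of Lemma 2 to the two density operators, evolving forwards. After $V_0$, every set $T$ has mass $4^{-n}$. The layer $E_1$ multiplies this mass by $\lambda^{|T|}$, and no later step increases the sum of the absolute masses. Since $\mathbb E[k_Q]$ is $2^n$ times the final total mass,

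$$\mathbb E[k_Q]\le\Big(\frac{1+|\lambda|}2\Big)^n\le e^{-n\epsilon/4}.$$

**Case (2).** Lemmas 1 and 2 apply with $|P_t|=1$ for all $t$. Averaging over $V_0$ gives $\mathbb Eg=\mathbb E\,\tau(BB')=\lambda^d$. Hence $\mathbb E[K]\to\lambda/(1-\lambda)=3s/r^2-1$. ∎

## III. Proof of Theorem 1

In subsections A–C we assume $d\le n/m$ and write $A=A_d$ and $a_0=\chi d^2$.

### A. The expectation

Averaging over $V_0$ and applying Lemma 2 gives $\mathbb Eg=\mathbb E\,\tau(BB')=\phi_d$. We claim that

$$|\phi_d-e^{-\chi\epsilon d^2}|\le C\epsilon d\,e^{-c\epsilon d^2}+Cd^{-2}. \tag{S6}$$

The right-hand side is $O(1/d)$, as required.

If $\epsilon>1/2$, then $|\phi_d|\le2^{-d}$ and the claim is immediate. Otherwise, put $h(a)=\lambda^a=e^{-ua}$, where $\epsilon\le u\le\epsilon+\epsilon^2$. The Taylor remainder $h(A)-h(a_0)-h'(a_0)(A-a_0)$ is nonnegative. It is at most $\frac12u^2(A-a_0)^2e^{-ua_0/2}$ when $A\ge a_0/2$, and at most $1$ otherwise. Lemma 3(a) gives

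$$|\phi_d-h(a_0)|\le C(ud+u^2d^3)e^{-ua_0/2}+Cd^{-2}.$$

Together with $|h(a_0)-e^{-\epsilon a_0}|\le\epsilon^2a_0e^{-\epsilon a_0}$, this proves Eq. (S6).

### B. The variance bound $Cdr^2$

Put $W_S=\mathbb E|g^{=S}|^2$. We first show that

$$\sum_S|S|\,W_S\le Cdr^2. \tag{S7}$$

By the Poincaré inequality on each sphere, the left-hand side is at most $\frac12\sum_{t,i}\mathbb E|\nabla_{t,i}g|^2$.

Fix a layer $t$ and split $U'=U'_>E_tU'_<$. Then $g=\langle\varphi|Y|\psi\rangle$, where

$$\psi=U'_<|0\rangle,\qquad\varphi=U'_<B|0\rangle,\qquad Y=E_t^\dagger U_>'^\dagger Z_jU'_>E_t .$$

Only $Y$ depends on the axes of layer $t$.

Moving the axis $\mathbf n$ of a gate $e$ along a unit tangent vector $\mathbf w$ gives

$$e^\dagger\partial e=-i\sin(\delta/2)\,\mathbf w'\cdot\boldsymbol\sigma,\qquad \mathbf w'=\cos(\delta/2)\,\mathbf w-\sin(\delta/2)\,\mathbf n\times\mathbf w.$$

The map $\mathbf w\mapsto\mathbf w'$ is an isometry, and $|\sin(\delta/2)|\le r/2$. Let $\sigma$ range over the $3w$ single-qubit Pauli operators in the light cone. Then

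$$\sum_i|\nabla_{t,i}g|^2\le\frac{r^2}4\sum_\sigma\big|\langle\varphi|[\sigma,Y]|\psi\rangle\big|^2\le\frac{r^2}2\big(\|\Gamma(Y\psi)\|+\|\Gamma(\psi)\|\big),$$

where $\Gamma(\xi)$ is the Gram matrix of the vectors $\sigma\xi$.

Both Gram matrices have unit diagonal. Each off-diagonal entry is the expectation value in $\psi$ of a traceless unitary, either $\sigma\sigma'$ or $Y\sigma\sigma'Y$. This unitary is independent of $\psi$, and $\psi$ has the law of $V_{t-1}\cdots V_0|0\rangle$. By Eq. (S3) and Lemma 3(b), the entry has mean square at most $Ce^{-ct}$. Bounding the off-diagonal part by its Hilbert–Schmidt norm gives $\mathbb E\|\Gamma\|\le1+Cde^{-ct}$. Summing over $t\le d$ proves Eq. (S7).

It remains to treat $S=\emptyset$. Since $B$ does not depend on the axes,

$$g^{=\emptyset}-\phi_d=\langle0|B\,(B'^{=\emptyset}-\phi_dB)|0\rangle .$$

Apply the Cauchy–Schwarz inequality, average over $V_0$, and use Lemma 2 with $q=\lambda_2$ and $q=\lambda$. This gives

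$$\mathbb E|g^{=\emptyset}-\phi_d|^2\le\mathbb E\|B'^{=\emptyset}-\phi_dB\|_2^2=\mathbb E\big[\lambda_2^A-\lambda^{2A}\big]+\mathrm{Var}[\lambda^A].$$

Since $a\lambda_2^{a-1}\le1/(1-\lambda_2)$ for integers $a\ge1$, Eq. (S1) bounds the first term by $C\epsilon$.

The second term is trivially $O(\epsilon d)$ if $\epsilon>1/2$. Otherwise, convexity of $h$ gives

$$|h(A)-h(a_0)|\le|A-a_0|\,\frac{1-h(a_0)}{a_0}\le|A-a_0|\sqrt{u/a_0},$$

so $\mathrm{Var}[\lambda^A]\le C\epsilon d$ by Lemma 3(a). Adding Eq. (S7) yields $\mathbb E|g-\phi_d|^2\le Cdr^2$.

### C. The variance bound $C\log(2d)/d$

Set $\ell=\chi\epsilon d^2/(6\log2d)$. If $\ell<1$, the bound follows from subsection B. Assume $\ell\ge1$ and take $z=e^{-1/\ell}$, so that $q(z)\le e^{-\epsilon/(3\ell)}$ by Eq. (S4).

As above, $W_S\le\mathbb E\|B'^{=S}\|_2^2$. Equation (S2), Lemma 2 and Lemma 3(a) give

$$\sum_{|S|\le\ell}W_S\le e\sum_Sz^{|S|}\,\mathbb E\|B'^{=S}\|_2^2=e\,\mathbb E\big[q(z)^A\big]\le e\cdot e^{-\chi\epsilon d^2/(6\ell)}+\frac C{d^2}\le\frac Cd .$$

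By Eq. (S7), the sets with $|S|>\ell$ contribute at most $Cdr^2/\ell\le C\log(2d)/d$. Hence $\mathbb E|g|^2\le C\log(2d)/d$.

### D. The exponential bound, at every depth

We prove $\mathbb E|g|^2\le Ce^{-c\epsilon w}$ for all $d$. This gives both the remaining bound in case (1) and case (2).

Write $B=V_0^\dagger XV_0$ and $B'=V_0^\dagger E_1^\dagger YE_1V_0$. The unitaries $X$ and $Y$ are independent of $V_0$ and $E_1$. Let $F_P=\tau(PXE_1^\dagger YE_1)$, which vanishes unless $P$ lies in the light cone. Decompose $F_P$ with respect to the axes of $E_1$ only, and set

$$\pi(P,S)=\mathbb E|F_P^{=S}|^2 .$$

By Parseval's identity, $\pi$ is a probability distribution. By Eq. (S3) with $t=0$, we have $\mathbb E|g|^2=\mathbb E_\pi[3^{-|P|}]$.

There are two constraints on $\pi$. First, apply Lemma 4 with $M=PX$ and sum over $P$. For every $\xi>0$,

$$\mathbb E_\pi\big[\xi^{|P|}\gamma^{-|S|}\big]\le(1+3\xi)^w. \tag{S8}$$

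Second, the operators $PX$ form an orthonormal basis, so $\sum_P\pi(P,S)=\mathbb E\|B'^{=S}\|_2^2$. Apply Eq. (S2) and Lemma 2 with resampling in the first layer only, and then Lemma 3(b). For $z\in[0,1]$,

$$\mathbb E_\pi\big[z^{|S|}\big]=\mathbb E\big[q(z)^{|P_d|}\big]\le Ce^{-c_1(1-z)\epsilon w}. \tag{S9}$$

Since $\gamma=\min\{3^{-1/2},\sqrt{s\epsilon}\}$, there is $c_0\in(0,1/2]$, depending only on $s$, with $\gamma\le(\epsilon/4)^{c_0}$. For a constant $N\ge2$, put

$$\xi=(\epsilon/4)^N,\qquad\vartheta=1/\log(1/\xi)\le1/2 .$$

Then $\xi^\vartheta=1/e$, $\;3\xi\le3^{1-N}\epsilon$, and $1-\gamma^{2\vartheta}\ge c_0/N$. In particular,

$$3^{-|P|}\le\big(\xi^{|P|}\gamma^{-|S|}\big)^\vartheta\,\gamma^{\vartheta|S|}.$$

The Cauchy–Schwarz and Jensen inequalities, followed by Eqs. (S8) and (S9), give

$$\mathbb E|g|^2\le(1+3\xi)^{w\vartheta}\big(\mathbb E_\pi[\gamma^{2\vartheta|S|}]\big)^{1/2}\le C\exp\Big[\Big(3^{1-N}-\frac{c_0c_1}{2N}\Big)\epsilon w\Big].$$

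For a sufficiently large constant $N$, the coefficient of $\epsilon w$ is negative. ∎

## IV. Proof of Theorem 2

**Case (1).** The right-hand side of Eq. (S6), summed over all $d$, is bounded uniformly in $\epsilon$. By monotonicity, $\sum_{d\le L}e^{-(bdr)^2}$ differs by at most one from

$$\int_0^Le^{-(btr)^2}dt=\frac{\sqrt\pi}{2b}\,\frac{\mathrm{erf}(bLr)}r .$$

**Case (2).** Let $\bar k_d=n^{-1}\sum_jk_{d,j}$. Terms with disjoint light cones are independent, so each $k_{d,j}$ is correlated with at most $4md$ terms of its layer. For $d\le n/m$, Theorem 1(1) gives

$$\mathbb E|\bar k_d-\phi_d|^2\le\frac{4md}n\max_j\mathrm{Var}[k_{d,j}]\le C\min\Big\{\frac{\log n}n,\ e^{-cdr^2}\Big\}.$$

We now add the root-mean-square errors of the layers. For a large constant $C_1$, the layers with $C_1r^{-2}\log n<d\le n/m$ contribute $O(1/n)$ in total. Each of the other layers with $d\le n/m$ contributes at most $C\sqrt{\log n/n}$. Together these give the first term of the bound.

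Each layer with $d>n/m$ contributes at most $Ce^{-cnr^2}$, by Theorem 1(2) and $|\phi_d|\le|\lambda|^d\le e^{-\epsilon d/2}$. These give the second term. ∎

## V. Proof of Theorem 3

Lemmas 1 and 2, the process $\eta_t$ and Eq. (S5) do not depend on the geometry. For fixed $L$ and a large torus, we therefore have $\mathbb E[K]=\Phi_L^{(D)}$. Independence of disjoint light cones gives $\mathrm{Var}[K]\to0$.

The law of $A_d$ does not depend on the starting cell or the starting layer. Indeed, even translations and the reflections $z_a\mapsto1-z_a$ preserve every pairing and act transitively on cells. The map $z\mapsto(z_D+1,z_1,\dots,z_{D-1})$ takes each pairing to the next.

We next show that

$$A_d\le Cd^{D+1},\qquad\Pr[A_d\ge cd^{D+1}]\ge c. \tag{S10}$$

The first bound counts the light cone. Given it, the second follows from $\mathbb EA_d\ge cd^{D+1}$. By Eq. (S5), it suffices to prove $\mathbb E|\eta_t|\ge ct^D$.

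Each block with exactly one cell in $\eta$ changes the state of one cell, and so changes $|\eta|$ by a sign of mean $v$. Draw these signs in order from an independent sequence $\zeta_1,\zeta_2,\dots$, and let $T_t$ be the number used up to time $t$. Since $v>0$, with positive probability $\zeta_1+\dots+\zeta_k\ge vk/2$ for all $k$. On this event,

$$|\eta_t|\ge y_t:=1+vT_t/2.$$

Every edge joining $\eta_t$ to its complement has an endpoint that changes within the next $2D$ layers. If neither endpoint changes earlier, the block on that edge changes one of them. By the edge-isoperimetric inequality in $\mathbb Z^D$, there are at least $2D|\eta_t|^{1-1/D}$ such edges, and each cell meets $2D$ edges. Hence, on the same event,

$$y_{t+2D}\ge y_t+\tfrac v2\,y_t^{1-1/D}.$$

This implies $y_t\ge ct^D$, and Eq. (S10) follows.

Now let $\epsilon\le1/2$ and $d_0=\lceil\epsilon^{-1/(D+1)}\rceil\asymp r^{-\nu}$. Equation (S10) gives $\phi_d\ge c$ for $d\le d_0$, which proves the lower bound. It also gives $\phi_{d_0}\le1-c$.

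The chain never reaches the identity. By the coupling in Lemma 3(b), its continuation after any time dominates a new chain started from one qubit. Thus $\phi_{d+d'}\le\phi_d\phi_{d'}$, and

$$\sum_{d\ge1}\mathbb E(1-\epsilon)^{A_d}\le\frac{d_0}{1-\phi_{d_0}}\le C\epsilon^{-\nu/2}. \tag{S11}$$

Since also $\Phi_L^{(D)}\le L$, the upper bound follows. ∎

## VI. Proof of Theorem 4

Random-walk descriptions of re-uploading spectra appear in Ref. [13]. Here

$$\lambda=\frac13+\frac2{3s}\sum_a\cos(x_a-x'_a)$$

is the characteristic function of a lazy simple random walk on $\mathbb Z^s$. If $p_a$ denotes its distribution after $a$ steps, then

$$\mu_L(\omega)=\sum_{d\le L}\mathbb E\big[p_{A_d}(\omega)\big].$$

We use the Gaussian estimates for this walk [14]. For all $a\ge1$ and all $\omega$, we have $p_a(\omega)\le Ca^{-s/2}e^{-c|\omega|^2/a}$. For $a\ge C[\omega]^2$, we also have $p_a(\omega)\ge ca^{-s/2}$.

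**Upper bound.** Equation (S11) with $\epsilon=1/(2a)$ gives $\sum_d\Pr[A_d\le a]\le Ca^{\nu/2}$. Splitting the values of $A_d$ into dyadic ranges yields

$$\mu_L(\omega)\le C\sum_{k\ge0:\ 2^k\le CL^{D+1}}2^{k(\nu-s)/2}\,e^{-c|\omega|^2/2^k}.$$

This is $O([\omega]^{\nu-s})$ when $s>\nu$. The only other case is $D=s=1$, where it is $O(\log(L/[\omega]))$.

**Lower bound.** Let $d_*=\lceil C_2[\omega]^\nu\rceil$ with a large constant $C_2$. For $d\ge d_*$, Eq. (S10) gives $\mathbb E[p_{A_d}(\omega)]\ge cd^{-s/\nu}$. Suppose $L\ge2d_*$ and sum over $d_*\le d\le L$. The result is at least $c[\omega]^{\nu-s}$ when $s>\nu$, and at least $c\log(L/[\omega])$ when $D=s=1$. ∎
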